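# A Short Proof of Finite Termination of the Random Active Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Gao showed that their random active set method for strictly convex quadratic problems with simple bounds stops with probability one. Their proof lets the method imitate Fletcher's algorithm and then cites the finite termination of that algorithm. We give a direct proof that needs no second algorithm and no cited convergence result. It rests on one observation: until the method stops, it can either drop an index without changing a certain restricted optimal value, or add an index and lower that value. The proof covers degenerate problems, every dual tolerance, and probabilities that depend on the whole history.

## 1. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^TQx+g^Tx\qquad\text{s.t.}\quad x\ge 0, \tag{1.1}
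$$

with $Q$ symmetric positive definite and $g\in\mathbb R^n$. Its minimizer is characterized by the Karush–Kuhn–Tucker (KKT) conditions

$$
s=Qx+g,\qquad x^Ts=0,\qquad x\ge0,\qquad s\ge0. \tag{1.2}
$$

An active set method splits $\{1,\dots,n\}$ into an inactive set $I$ and an active set $A$, and computes

$$
x_I=-Q_{I,I}^{-1}g_I,\qquad x_A=0,\qquad s=Qx+g=\nabla f(x). \tag{1.3}
$$

This $x$ is the unique minimizer of $f$ on the subspace $\{z:z_A=0\}$; in particular $x=0$ when $I=\emptyset$. Only the sign conditions in (1.2) can fail, and the method responds by moving offending indexes between $I$ and $A$.

The classical methods of Fletcher [2] and of Lawson and Hanson [8] keep a feasible iterate by means of two nested loops. Kunisch and Rendl [7] exchange all offending indexes at once, which is often fast but may cycle [1]. One remedy is to fall back on Murty's least-index rule [9], as in [6, 10]. Gu and Gao [5] instead exchange a random subset of the offending indexes, and prove that this random active set method (RAS) stops with probability one [5, Theorem 2.3]. They show that RAS follows a whole run of Fletcher's method with positive probability. The finiteness of that run is quoted. A full proof along these lines must therefore also construct the feasible iterates and their step lengths, and show that both loops end.

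The closest short argument known to us comes from linear complementarity. For a nondegenerate problem with a P-matrix (one whose principal minors are all positive), Stickney and Watson [11] showed that at most $n$ suitable single exchanges lead from any index set to the solution. Random pivoting therefore stops almost surely, as Foniok, Fukuda, Gärtner and Lüthi point out [3, Section 3]. However, RAS has a dual tolerance, which forbids some of those exchanges. We show in Section 3 that no argument based on the P-matrix property alone can prove the full theorem.

Our aim is a proof that is both short and complete. We rank each index set by the optimal value of (1.1) restricted to that set, and show that RAS always has a single exchange that improves the rank. The ingredients have clear precedents. The two descent directions, and the principle that the objective falls or else the inactive set shrinks, come from [2, 8]. Ranking subsets by their optimal values is standard for abstract optimization problems [4]. The final repeated-trials step is the one used in [3, 5]. The simplification is to replace the feasible iterate of [2, 8] by the exact restricted minimizer. Progress then depends on $I$ alone, and there are no step lengths, loops or invariants to track.

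Section 2 states RAS and contains the entire proof. Section 3 discusses the probabilities and the tolerance, and Section 4 concludes.

## 2. Random active set method

The following is the generic method of [5, Algorithm 2.1].

> **Algorithm 2.1 (generic RAS).**
>
> **Step 0.** Fix $\sigma\in(0,\tfrac12]$, a tolerance $tol\ge0$, and any $I\subseteq\{1,\dots,n\}$. Throughout, $A$ is the complement of $I$.
>
> **Step 1.** Compute $x$ and $s$ from (1.3). The *infeasible* indexes are the elements of
> $$Im=\{i\in I: x_i\le0\}\qquad\text{and}\qquad Am=\{j\in A: s_j<-tol\}.$$
>
> **Step 2.** Stop if there are no infeasible indexes. Otherwise assign a number $p_i\in[\sigma,1-\sigma]$ to each infeasible index $i$, and select these indexes independently with probabilities $p_i$.
>
> **Step 3.** Move the selected indexes of $Im$ into $A$ and those of $Am$ into $I$. Return to Step 1.

The numbers $p_i$ may depend on the past, and the independence in Step 2 is conditional on the past.

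For each index set $I$, define

$$
C(I)=\{z\in\mathbb R^n: z\ge0,\ z_A=0\},\qquad v(I)=\min_{z\in C(I)}f(z).
$$

The minimum is attained, because $C(I)$ is nonempty and closed, and $f$ is continuous and tends to infinity with $\|z\|$. The algorithm never computes $v$. Lemma 2.2 finds one good exchange, and Theorem 2.3 deduces termination from it.

**Lemma 2.2.** *If $Im\cup Am\ne\emptyset$, then at least one of the following holds:*

*(a) $v(I\setminus\{i\})=v(I)$ for some $i\in Im$;*

*(b) $v(I\cup\{j\})<v(I)$ for some $j\in Am$.*

*Proof.* Let $y$ minimize $f$ on $C(I)$. If $y_i=0$ for some $i\in Im$, then $y\in C(I\setminus\{i\})\subseteq C(I)$, which gives (a).

Suppose instead that $y_i>0$ for all $i\in Im$. Then each $i\in I$ has $y_i>0$ or $x_i>0$, so $(1-t)y+tx\in C(I)$ for small $t>0$. By minimality and convexity,

$$
f(y)\le f\big((1-t)y+tx\big)\le(1-t)f(y)+tf(x).
$$

Thus $f(y)\le f(x)$. Since $x$ is the unique minimizer on $\{z:z_A=0\}$, we get $y=x$. An index $i\in Im$ would now satisfy $0<y_i=x_i\le0$, so $Im$ is empty and there is some $j\in Am$. Let $e_j$ be the $j$-th unit vector. As $\partial_jf(y)=s_j<0$, the point $y+te_j\in C(I\cup\{j\})$ has a smaller value than $y$ for small $t>0$. This gives (b). ∎

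**Theorem 2.3** (Gu and Gao [5]). *With probability one, Algorithm 2.1 stops after finitely many iterations.*

*Proof.* List the $K=2^n$ index sets by increasing $v(I)$, breaking ties by increasing $|I|$ and then arbitrarily. By Lemma 2.2, whenever the algorithm does not stop, there is an infeasible index $k$ whose exchange alone moves $I$ to an earlier place in the list. Given the past, Step 2 selects exactly this index with probability

$$
p_k\prod_{i\in(Im\cup Am)\setminus\{k\}}(1-p_i)\ \ge\ \sigma^n.
$$

From any set, fewer than $K$ such moves lead to a set at which the algorithm stops. Hence, whatever the past, it stops within the next $K$ iterations with probability at least $\sigma^{nK}$. The total number $T$ of iterations therefore satisfies

$$
\mathbb P(T>mK)\le\big(1-\sigma^{nK}\big)^m,\qquad m=0,1,2,\dots, \tag{2.1}
$$

and letting $m\to\infty$ gives $\mathbb P(T=\infty)=0$. ∎

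At termination we have $x\ge0$, $x^Ts=0$ and $s_j\ge-tol$ for all $j$. For $tol=0$ these are the conditions (1.2), so the output solves (1.1).

## 3. Probability and tolerance settings

The practical version of RAS [5, Algorithm 3.1] sorts the infeasible indexes into six classes, according to their current and previous status. Each class has a fixed exchange probability $q_\ell\in(0,1)$. This is Algorithm 2.1 with $\sigma=\min_{1\le\ell\le6}\min\{q_\ell,1-q_\ell\}$. Our proof allows dependence on the past, so it covers this version as well.

The tolerance entered the proof only through the fact that $s_j<0$ for $j\in Am$. For the complementarity arguments of [3, 9, 11] it is a real obstacle. These arguments apply to all P-matrices, symmetric or not, and Algorithm 2.1 is well defined for every such matrix if we take $s=Qx+g$. The next example shows that Theorem 2.3 is false in that generality. Its six-step cycle is the familiar one on the 3-cube (see [3, Figure 1]), with the data chosen so that the tolerance blocks every exit.

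**Proposition 3.1.** *For every $tol>0$, there are a nonsymmetric $3\times3$ P-matrix $Q$ with $z^TQz>0$ for all $z\neq0$, a vector $g$, and an initial set from which Algorithm 2.1 never stops.*

*Proof.* Since $x$ and $s$ are linear in $g$, it suffices to treat $tol=14$. Take

$$
Q=\begin{pmatrix}1&2&-2\\-2&1&2\\2&-2&1\end{pmatrix},\qquad g=-\begin{pmatrix}5\\5\\5\end{pmatrix}.
$$

Then $z^TQz=\|z\|^2$, and the principal minors of orders one, two and three equal $1$, $5$ and $13$.

For $I=\{1\}$ we find $x=(5,0,0)^T$ and $s=(0,-15,5)^T$, so only index $2$ is infeasible. For $I=\{1,2\}$ we find $x=(-1,3,0)^T$ and $s=(0,0,-13)^T$, so only index $1$ is infeasible. The data are invariant under the cyclic shift $1\to2\to3\to1$. Starting from $\{1\}$, every iteration therefore either keeps $I$ or advances one step along the cycle

$$
\{1\}\to\{1,2\}\to\{2\}\to\{2,3\}\to\{3\}\to\{1,3\}\to\{1\}.
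$$

Each of these sets has an infeasible index, so the algorithm never stops. ∎

Thus the symmetry of $Q$ cannot be dropped from Theorem 2.3. Lemma 2.2 uses it through the identity $s=\nabla f(x)$.

## 4. Conclusions

The termination theorem of Gu and Gao follows from a single fact: until RAS stops, one of its permitted exchanges lowers the pair $(v(I),|I|)$ lexicographically. The proof uses only that $f$ is differentiable, strictly convex and coercive. It applies unchanged to any such $f$, provided Step 1 minimizes $f$ on $\{z:z_A=0\}$ and sets $s=\nabla f(x)$.

The bound (2.1) is uniform in $Q$, $g$ and $tol$, but it is crude. For nondegenerate problems with $tol=0$, the short paths of [11] give a better one. Neither bound explains the small iteration counts observed in [5].
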